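# The Price of Ignoring the Propensity Score in Bayesian Heterogeneous Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian methods for heterogeneous treatment effects often omit the propensity score because it factors out of the likelihood. We determine the cost of this omission in the partially linear model $Y=\theta(X)T+f(X)+\varepsilon$ with $d$ features, an $\alpha$-smooth propensity score, and a $\beta$-smooth baseline $f$. We obtain three results. First, for *every* prior that ignores the propensity score, a posterior that contracts at rate $r_n$ for $f$ cannot contract faster than $(nr_n^2)^{-(\alpha+\beta)/d}$ for $\theta$, up to a factor of at most $\sqrt{\log n}$. This holds however smooth $\theta$ is, and also after marginal likelihood tuning. Second, if the effect is constant, $\alpha<d/2$, and the posterior attains the minimax regression rate, then at a generic truth the coverage of equal-tailed credible intervals tends to zero along a subsequence. Third, independent Gaussian process priors attain the trade-off, and a Gaussian process prior built from the observed treatments escapes it.

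## 1 Introduction

Deciding whom to treat requires an estimate of the conditional average treatment effect (CATE) and a reliable statement of its uncertainty. The CATE is often much simpler than the outcome itself, and a good method should benefit from this simplicity.

Horii and Chikahara (2024) pursue this goal by placing independent Gaussian process priors on the CATE $\theta$ and the baseline $f$. They argue that integrating out $f$ removes the confounding bias, so that the propensity score is not needed. They prove consistency for the joint density of the observations and leave convergence rates open.

Their argument applies to any prior that is independent of the treatment mechanism. Particular priors of this kind are known to suffer from *regularization-induced confounding* (Hahn et al. 2018; Linero 2024). Such examples leave open whether a better prior would avoid the problem. Minimax lower bounds cannot decide this, because they do not distinguish posteriors from other procedures.

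We show that no choice of prior avoids the problem, and we find its size. Suppose that the propensity score, the baseline, and the CATE have smoothness $\alpha$, $\beta$, and $\gamma\ge\beta$. Among posteriors that ignore the propensity score and learn the baseline at rate $n^{-u_f}$, the best CATE rate is $n^{-u_\theta}$, up to logarithms, where

$$
u_\theta=\min\left\{\frac{\gamma}{2\gamma+d},\ (1-2u_f)\frac{\alpha+\beta}{d}\right\},\qquad 0<u_f\le\frac{\beta}{2\beta+d}. \tag{1}
$$

The first term is the exponent of an oracle who knows $f$. The second *decreases* in $u_f$: learning the baseline faster forces the posterior to learn the treatment effect more slowly.

Our key idea is to compare posterior draws from two coupled datasets. Exchanging the draws can rarely increase the total log-likelihood by much, whatever the prior is. We construct datasets for which the exchange would increase it greatly if both draws were accurate.

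**Table 1:** Negative results on ignoring the propensity score. AP: covers All Priors that ignore it. NS: the better competitor needs No Side information beyond smoothness or model form. HE: gives rates for Heterogeneous Effects.

| Result | AP | NS | HE |
|---|:-:|:-:|:-:|
| Robins and Ritov (1997) | ✓ | | |
| Hahn et al. (2018); Linero (2024) | | ✓ | |
| **This paper** | ✓ | ✓ | ✓ |

**Our contributions** are the following.

- We prove the trade-off for arbitrary priors, for binary and continuous treatments, and at generic fixed truths (Theorem 1).
- We prove that credible intervals for a constant effect lose all coverage, with no assumption on their length (Theorem 2).
- We show that the trade-off is attained, and that it disappears once the prior may depend on the treatments (Theorem 3).

## 2 Preliminaries

### 2.1 Problem Setup

We observe $n$ independent copies $\mathcal D_n$ of $(X,T,Y)$, with features $X\in[0,1]^d$. The propensity score is $\rho_0(x)=\mathbb E[T\mid X=x]$. All results hold in each of two setups:

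- **Binary treatment:** $T\mid X\sim\mathrm{Bernoulli}(\rho_0(X))$.
- **Continuous treatment:** $T\mid X\sim\mathcal N(\rho_0(X),1)$.

We identify a function with the vector of its values at $X_1,\dots,X_n$ and multiply vectors coordinatewise. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. Errors are measured by the root mean square $\|v\|_n=|v|/\sqrt n$.

### 2.2 Partially Linear Model

The outcome follows

$$
Y=\theta_0(X)T+f_0(X)+\varepsilon,
$$

where $\varepsilon\sim\mathcal N(0,1)$ is independent of $(X,T)$. Under the usual identification assumptions, $\theta_0$ is the CATE of a unit change in treatment.

The analyst may regard the noise precision $s$ as unknown. Up to a constant, the log-likelihood of $\xi=(\theta,f,s)$ is

$$
\ell_{\mathcal D_n}(\xi)=\frac n2\log s-\frac s2\,|Y-\theta T-f|^2 .
$$

We call $p=(\rho_0,f_0,\theta_0)$ the *truth* and write $\mathbb E_p$ for expectation under it. The usual regression rates for smoothness $\beta$ and $\gamma$ are

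$$
r_n^*=n^{-\beta/(2\beta+d)},\qquad \delta_n^*=n^{-\gamma/(2\gamma+d)} .
$$

## 3 Bayesian Models

### 3.1 Propensity-Free Priors

A prior on $\xi$ is *propensity-free* if it is chosen without reference to the treatments and outcomes. It may depend on $n$ and $X_1,\dots,X_n$, and it may make $\theta$, $f$, and $s$ dependent in any way. Gaussian process, tree, and neural network priors are all allowed, with arbitrary hyperpriors.

If a joint prior makes $\xi$ independent of the propensity score, then its posterior for $\xi$ is that of a propensity-free prior.

### 3.2 Handling Unknown Hyperparameters

We also allow empirical Bayes. A *propensity-free procedure* starts from propensity-free priors $\Pi_1,\dots,\Pi_N$, with marginal likelihoods

$$
\mathcal M_\lambda(\mathcal D_n)=\int e^{\ell_{\mathcal D_n}}\,d\Pi_\lambda .
$$

These are positive and almost surely finite. By any measurable rule, the procedure selects an index whose marginal likelihood is at least half of the maximum. It reports the corresponding posterior $\Pi(\cdot\mid\mathcal D_n)$.

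The case $N=1$ is ordinary Bayesian inference. The definition also covers the marginal likelihood maximization of Horii and Chikahara (2024), with the noise precision restricted to a fine grid.

### 3.3 Two Gaussian Process Priors

Our positive results use two explicit priors. Suppose that $\gamma\ge\beta$, and fix $r_n\ge r_n^*$. Let $k_\theta\le k_f\le k$ be the largest powers of $2^d$ not exceeding $n^{d/(2\gamma+d)}$, $n^{d/(2\beta+d)}$, and $nr_n^2$, respectively.

Let $V(k,D)$ consist of the functions that are polynomials of degree at most $D$ on each of $k$ congruent subcubes of $[0,1]^d$. With $D=\lceil\max\{\alpha,\beta,\gamma\}\rceil$, put

$$
\Theta=V(k_\theta,D),\qquad V=V(k,2D).
$$

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $V$. We consider two spaces for the baseline:

$$
\textbf{Prior I: } F=V,\qquad\qquad \textbf{Prior II: } F=V(k_f,D)+\{P(Tv):v\in\Theta\}.
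$$

Choose $\|\cdot\|_n$-orthonormal bases $(\phi_j)$ of $\Theta$ and $(\chi_j)$ of $F$. Set $s=1$, and independently let

$$
\theta\sim\mathcal{GP}\Big(0,\sum_j\phi_j(x)\phi_j(x')\Big),\qquad f\sim\mathcal{GP}\Big(0,\sum_j\chi_j(x)\chi_j(x')\Big).
$$

Prior I is propensity-free. Prior II is not, since $P(Tv)$ is an estimate of $\rho_0v$.

Let $\mathbf W$ have columns $T\phi_j$ and $\chi_j$, and let $H=\mathbf W^\top\mathbf W$. In both cases, the posterior of the basis coefficients is

$$
\mathcal N\big((H+I)^{-1}\mathbf W^\top Y,\ (H+I)^{-1}\big). \tag{2}
$$

## 4 Theoretical Analysis

Fix $\alpha,\beta,\gamma>0$ and $R,K\ge1$. The Hölder norm of order $\alpha$ is the maximum of the supremum norms of all derivatives of order less than $\alpha$ and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest of these derivatives. For a sequence $r_n$, define

$$
B_n=(nr_n^2)^{-(\alpha+\beta)/d},\qquad \Lambda_n=\min\left\{\sqrt{\log n},\ (r_n/r_n^*)^{1+2\beta/d}\right\}.
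$$

The factor $\Lambda_n$ is bounded when $r_n\asymp r_n^*$. We use four assumptions.

**(F) (Features)** The density of $X$ is fixed and bounded away from zero and infinity on $[0,1]^d$.

**(T) (True functions)** The truth lies in the set $\mathcal P$ of triples whose Hölder norms of orders $\alpha,\beta,\gamma$, respectively, are at most $R$, and for which $1/4\le\rho_0\le3/4$.

**(P) (Propensity-free procedure)** The posterior is obtained as in Section 3.2, with $\log N\le n^{d/(2\beta+d)}$.

**(R) (Rates)** $r_n^*\le r_n\le1/\log n$ and $\sqrt nB_n\to\infty$.

Let $\mathcal P_c\subset\mathcal P$ be the truths with constant $\theta_0$. Both sets are compact in the supremum metric. A property holds for *generic* truths if it holds on a countable intersection of dense open subsets. Such an intersection is dense by Baire's theorem.

**Theorem 1.** *Suppose that (F), (T), (P), and (R) hold, and let $\delta_n=o(B_n/\Lambda_n)$. Then, for generic $p\in\mathcal P$,*

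$$
\liminf_{n\to\infty}\ \mathbb E_p\,\Pi\Big(\|f-f_0\|_n\le r_n,\ \|\theta-\theta_0\|_n\le\delta_n,\ K^{-1}\le s\le K\ \Big|\ \mathcal D_n\Big)=0 .
$$

*The infimum of this expectation over $p\in\mathcal P$ tends to zero along the full sequence. Both statements also hold with $\mathcal P_c$ in place of $\mathcal P$.*

*Proof.* Appendices A–C give the proof, which we outline here. We perturb $\rho_0$ and $f_0$ by $k$ correlated bumps, with $k$ slightly larger than $nr_n^2$. A posterior of radius $r_n$ cannot fit the outcomes in that many directions. Raising the correlation therefore tilts the log-likelihood toward larger treatment effects, with slope of order nearly $nB_n$. We couple a dataset with a small effect and high correlation to one with a large effect and low correlation. If both posterior draws were accurate, exchanging them would greatly increase the total log-likelihood. Bayes' formula makes this event exponentially unlikely. ∎

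The statement for $\mathcal P_c$ shows that prior knowledge about effect modifiers cannot remove the barrier, even if it reduces the CATE to a single number.

The theorem also limits uncertainty quantification. Suppose that at every truth the posterior concentrates on $\{\|f-f_0\|_n\le r_n,\ K^{-1}\le s\le K\}$. A credible set of diameter at most $\delta_n$ that contains $\theta_0$ lies in the $\delta_n$-ball around $\theta_0$. Hence, at any fixed credibility level, its coverage has limit inferior zero at generic truths. For a constant effect, no bound on the diameter is needed.

**Theorem 2.** *Suppose that (F), (T), (P), and (R) hold and that the priors are supported on constant $\theta$. Suppose that for every $p\in\mathcal P_c$,*

$$
\mathbb E_p\,\Pi\big(\|f-f_0\|_n\le r_n,\ |\theta-\theta_0|\le r_n,\ K^{-1}\le s\le K\mid\mathcal D_n\big)\to1 .
$$

*Then, for generic $p\in\mathcal P_c$ and every $\eta\in(0,1/2)$, the interval $I_n$ between the posterior $\eta$- and $(1-\eta)$-quantiles of $\theta$ satisfies*

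$$
\liminf_{n\to\infty}\mathbb P_p(\theta_0\in I_n)=0 .
$$

*Proof.* See Appendix C. ∎

When $r_n$ equals $r_n^*$ times a nonnegative power of $\log n$, Assumption (R) is equivalent to $\alpha<d/2$. Thus no amount of baseline smoothness protects the intervals of a rate-optimal posterior from a rough propensity score.

The next theorem shows that these results are sharp.

**Theorem 3.** *Suppose that (F) and (T) hold, $\gamma\ge\beta$, and $r_n^*\le r_n\le1/\log n$. Put $\bar r_n=r_n$ for Prior I and $\bar r_n=r_n^*$ for Prior II. For either prior and every $M_n\to\infty$,*

$$
\inf_{p\in\mathcal P}\mathbb E_p\,\Pi\Big(\|f-f_0\|_n\le M_n\bar r_n,\ \|\theta-\theta_0\|_n\le M_n(\delta_n^*+B_n)\ \Big|\ \mathcal D_n\Big)\to1 .
$$

*If $\Theta$ is replaced by the constants, the same holds on $\mathcal P_c$ with $n^{-1/2}$ in place of $\delta_n^*$. If in addition $\sqrt nB_n\to0$, then $\mathbb P_p(\theta_0\in I_n)\to1-2\eta$ uniformly on $\mathcal P_c$.*

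**Corollary 4.** *Suppose that (F) and (T) hold, $\gamma\ge\beta$, and $0<u_f\le\beta/(2\beta+d)$. The largest $u_\theta$ for which some procedure satisfying (P) has*

$$
\inf_{p\in\mathcal P}\mathbb E_p\,\Pi\Big(\|f-f_0\|_n\le\frac{\log n}{n^{u_f}},\ \|\theta-\theta_0\|_n\le\frac{\log n}{n^{u_\theta}},\ K^{-1}\le s\le K\ \Big|\ \mathcal D_n\Big)\to1
$$

*is given by (1).*

*Proof.* See Appendix D for both results. ∎

With $r_n=1/\log n$, Prior II attains the optimal rates $r_n^*$ and $\delta_n^*$ simultaneously whenever $(\alpha+\beta)/d>\gamma/(2\gamma+d)$. Consequently, throughout the region

$$
\frac{\alpha+\beta}{2\beta+d}<\frac{\gamma}{2\gamma+d}<\frac{\alpha+\beta}{d},
$$

a closed-form Gaussian posterior is optimal for both functions, but no propensity-free posterior is.

For a concrete example, take a constant effect with $d=6$, $\alpha=1$, and $\beta=3$. Prior II learns the baseline optimally and gives valid intervals of length $O(n^{-1/2})$. A propensity-free posterior that is equally accurate for the baseline cannot contract faster than $n^{-1/3}$ for the effect.

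## 5 Related Work

### 5.1 Bayesian Approaches to Treatment Effect Estimation

Robins and Ritov (1997) show that likelihood-based methods can fail because they cannot exploit a *known* propensity score. Ritov et al. (2014) give a related example in the partially linear model, which also relies on side information. They also prove bias results for a class of priors in white noise, building on the plug-in obstruction of Bickel and Ritov (2003). These are the closest conceptual predecessors of Theorem 1. In our setting the propensity score is unknown to every method, the prior is unrestricted, and the loss is determined quantitatively.

Castillo (2012) exhibits semiparametric bias under Gaussian priors. Hahn et al. (2018) identify regularization-induced confounding, and Linero (2024) computes it for ridge priors. Yang, Cheng, and Dunson (2015) need a strong condition on $\mathbb E[T\mid X]$ for an independent adaptive prior, and they report empirical evidence that such a condition is necessary. Theorem 2 proves a necessary condition of this kind for every rate-optimal propensity-free prior.

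Hahn, Murray, and Carvalho (2020), Ray and van der Vaart (2020), and Walker (2023) bring the propensity score into the prior or the parametrization. Prior II follows this idea and is a Z-prior in the terminology of Linero (2024). Our results show when such dependence is indispensable.

### 5.2 Non-Bayesian Approaches with Partially Linear Model

Rice (1986) found that partial splines can require undersmoothing, and Speckman (1988) showed how residualization avoids it. Theorem 1 shows that Rice's phenomenon affects all propensity-free posteriors. The product-of-errors calculation behind Theorem 3 follows Donald and Newey (1994).

Kennedy et al. (2024) derive pointwise minimax rates for the CATE, and Liu and Neykov (2026) treat global losses. In their models, the oracle rate is attainable when $(\alpha+\beta)/d\ge\gamma/(2\gamma+d)$. Our barrier applies inside this region, so it is not caused by a lack of information in the data.

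We borrow correlated bumps from this literature (Robins et al. 2009), although our mixtures need not be statistically indistinguishable. The use of Baire category for posterior failure goes back to Freedman (1965).

## 6 Conclusion

We determined the best pairs of baseline and CATE rates available to a posterior that ignores the propensity score. Integrating out the baseline controls confounding only to order $(nr_n^2)^{-(\alpha+\beta)/d}$. Doing better requires either a less accurate baseline or a prior that uses the treatment mechanism.

Our results concern posterior distributions, Gaussian likelihoods, and errors at the sampled features. The upper bounds use known smoothness, and a gap of at most $\sqrt{\log n}$ remains when $r_n\gg r_n^*$. Closing this gap and treating the average of a rough CATE are open problems.

## References

- Bickel, P. J., and Ritov, Y. 2003. Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31.
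- Castillo, I. 2012. Semiparametric Bernstein–von Mises theorem and bias, illustrated with Gaussian process priors. *Sankhyā A* 74.
- Donald, S. G., and Newey, W. K. 1994. Series estimation of semilinear models. *Journal of Multivariate Analysis* 50.
- Freedman, D. A. 1965. On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics* 36.
- Hahn, P. R.; Carvalho, C. M.; Puelz, D.; and He, J. 2018. Regularization and confounding in linear regression for treatment effect estimation. *Bayesian Analysis* 13.
- Hahn, P. R.; Murray, J. S.; and Carvalho, C. M. 2020. Bayesian regression tree models for causal inference. *Bayesian Analysis* 15.
- Horii, S., and Chikahara, Y. 2024. Uncertainty quantification in heterogeneous treatment effect estimation with Gaussian-process-based partially linear model. *AAAI*. arXiv:2312.10435.
- Kennedy, E. H.; Balakrishnan, S.; Robins, J. M.; and Wasserman, L. 2024. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52.
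- Linero, A. R. 2024. In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. *Journal of the American Statistical Association* 119. arXiv:2111.05137.
- Liu, S., and Neykov, M. 2026. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
- Ray, K., and van der Vaart, A. 2020. Semiparametric Bayesian causal inference. *Annals of Statistics* 48.
- Rice, J. 1986. Convergence rates for partially splined models. *Statistics & Probability Letters* 4.
- Ritov, Y.; Bickel, P. J.; Gamst, A. C.; and Kleijn, B. J. K. 2014. The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statistical Science* 29.
- Robins, J. M., and Ritov, Y. 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.
- Robins, J.; Tchetgen Tchetgen, E.; Li, L.; and van der Vaart, A. 2009. Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
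- Speckman, P. 1988. Kernel smoothing in partial linear models. *Journal of the Royal Statistical Society B* 50.
- Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.
- Walker, C. D. 2023. Parametrization, prior independence, and the semiparametric Bernstein–von Mises theorem for the partially linear model. arXiv:2306.03816.
- Yang, Y.; Cheng, G.; and Dunson, D. B. 2015. Semiparametric Bernstein–von Mises theorem: Second order studies. arXiv:1503.04493.

## Appendix A. Two Properties of Every Posterior

The lower bound uses the Bayesian structure only through the following two lemmas. The statistic in the first is the one familiar from replica-exchange sampling.

**Lemma A.1 (Exchange).** *Let $\mathcal D,\mathcal D'$ have the same features and finite marginal likelihoods. Let $\xi,\xi'$ be independent draws from the posteriors that a propensity-free procedure assigns to them. With $J=\ell_{\mathcal D}-\ell_{\mathcal D'}$,*

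$$
\mathbb P\big(J(\xi)-J(\xi')\le-x\big)\le4e^{-x}\qquad(x>0).
$$

*Proof.* Both datasets use the same list of priors. If $\lambda,\lambda'$ are the selected indices, Bayes' formula and the selection rule give

$$
\mathbb E\,e^{-J(\xi)+J(\xi')}\le\frac{\mathcal M_\lambda(\mathcal D')}{\mathcal M_\lambda(\mathcal D)}\cdot\frac{\mathcal M_{\lambda'}(\mathcal D)}{\mathcal M_{\lambda'}(\mathcal D')}\le4 .
$$

Apply Markov's inequality. ∎

**Lemma A.2 (Limited overfitting).** *Fix the features and treatments, and let $Y=\mu_0+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I)$. Let $G$ be a fixed set of parameters on which $s\le K$ and $|\theta T+f-\mu_0|^2\le Q$. Fix a measurable map $\xi\mapsto u(\xi)\in\mathbb R^n$ and a finite set $\mathcal V\subset[-1,1]^n$. For $x>0$, a posterior draw $\xi$ satisfies*

$$
\mathbb P\Big(\xi\in G,\ \max_{v\in\mathcal V}|\langle u(\xi)v,\varepsilon\rangle|>x|u(\xi)|\Big)\le N\sqrt{2|\mathcal V|}\,e^{8K^2Q-x^2/8}+\mathbb P(|\varepsilon|^2>2n).
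$$

*Proof.* Condition on a value of $|\varepsilon|^2\le2n$, so that $\varepsilon$ is uniform on a sphere. A coordinate of a uniform vector on the sphere of radius $\sqrt n$ has even moments no larger than those of a standard Gaussian. Hence $\mathbb Ee^{\langle y,\varepsilon\rangle}\le e^{|y|^2}$ for every $y$. For fixed $\xi$, the event $E_\xi$ that the maximum exceeds $x|u(\xi)|$ therefore has probability at most $2|\mathcal V|e^{-x^2/4}$.

Put $y_\xi=\theta T+f-\mu_0$. For an index $\lambda$ with $\Pi_\lambda(G)>0$, define the probability measure

$$
d\nu\propto\mathbf 1_G\,s^{n/2}e^{-s(|\varepsilon|^2+|y_\xi|^2)/2}\,d\Pi_\lambda ,
$$

and let $\bar y=\int sy_\xi\,d\nu$. Both are nonrandom under our conditioning. By Jensen's inequality, the $\lambda$-th posterior gives the event in the lemma mass at most

$$
\frac{\int\mathbf 1_{E_\xi}e^{s\langle y_\xi,\varepsilon\rangle}d\nu}{\int e^{s\langle y_\xi,\varepsilon\rangle}d\nu}\le\int\mathbf 1_{E_\xi}e^{\langle sy_\xi-\bar y,\varepsilon\rangle}d\nu .
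$$

Since $|sy_\xi-\bar y|\le2K\sqrt Q$, the Cauchy–Schwarz inequality bounds the expectation by $\sqrt{2|\mathcal V|}\,e^{8K^2Q-x^2/8}$. The selected posterior is bounded by the sum of all $N$ posteriors. ∎

## Appendix B. Coupled Datasets

Assume (F), (T), (P), and (R), and let $0\le\delta_n=o(B_n/\Lambda_n)$. We write $r=r_n$ and $\delta=\delta_n$, and we take $n$ large.

Fix an integer $L$ and a *smooth interior* truth $p_*=(\rho_*,f_*,\theta_*)$. This means that its components are infinitely differentiable and satisfy the inequalities in (T) strictly. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on $L$, $p_*$, and the fixed model constants.

Subtract $\theta_*T+f_*$ from the outcomes and translate the priors accordingly. This preserves all likelihoods and Assumption (P). From now on, $f$ and $\theta$ denote deviations from $f_*$ and $\theta_*$.

### B.1 Scales and Scenarios

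Choose $\omega\to\infty$ so slowly that, for every fixed $C$,

$$
\omega^C\max\left\{\frac{\delta\Lambda_n}{B_n},\ \frac1{\sqrt nB_n},\ \frac1{\log n}\right\}\to0 .
$$

In Appendices B and C, set

$$
k=\lceil(\omega nr^2)^{1/d}\rceil^d,\quad a=\frac{k^{-\alpha/d}}\omega,\quad b=\frac{k^{-\beta/d}}\omega,\quad \Delta=\frac{ab}\omega,\quad \zeta=b\sqrt{\frac nk},
$$

and $\Lambda'=\min\{1/\zeta,\sqrt{\log n}\}$. Then $\Delta\asymp B_n\omega^{-3-(\alpha+\beta)/d}$ and $1\le\Lambda'\lesssim\omega^C\Lambda_n$ for some $C$. By (R), $a$ is bounded by a negative power of $n$, and

$$
\begin{gathered}
b=o(r),\qquad \zeta\to0,\qquad \zeta r=o(b),\qquad nr^2=o(k),\qquad k\log n=o(n),\\
n\Delta^2\to\infty,\qquad \Delta=o(ab),\qquad \delta\Lambda'=o(\Delta).
\end{gathered}\tag{B.1}
$$

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and $0\le\psi\le1$. Let $\psi_1,\dots,\psi_k$ be its copies on the $k$ congruent subcubes, with the height unchanged. By (F), Chernoff's inequality, and a union bound, with probability tending to one,

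$$
n_j:=|\psi_j|^2\asymp n/k\qquad\text{for all }j. \tag{B.2}
$$

We condition on features satisfying (B.2). All estimates below are uniform over such features.

For $l=1,\dots,L$, put

$$
t_l=(8K^2)^l\Delta,\qquad \kappa_l=1-l/L .
$$

In *scenario* $l$, draw independent pairs $(\sigma_j,U_j)$, $j\le k$. Here $\sigma_j$ is a uniform sign, and $U_j$ has conditional density $(1+\kappa_l\sigma_jx)/2$ on $[-1,1]$. With $g=\sum_j\sigma_j\psi_j$, the truth is

$$
\rho_0=\rho_*+a\sum_jU_j\psi_j,\qquad f_0=bg-t_l\rho_0,\qquad \theta_0=t_l. \tag{B.3}
$$

A combination of the bumps with coefficients in $[-1,1]$ has Hölder norm $O(k^{\alpha'/d})$ of any fixed order $\alpha'$. Since $\rho_*$ is smooth and $t_la\le b$, all three perturbations tend to zero in their respective Hölder norms. After undoing the translation, these truths therefore belong to $\mathcal P$ and converge uniformly to $p_*$.

The outcomes in scenario $l$ are

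$$
Y=bg+t_l(T-\rho_0)+\varepsilon. \tag{B.4}
$$

### B.2 Construction of the Coupling

We realize all $L$ scenarios on one probability space.

**Step 1: A common approximate outcome.** The vector $Z=bg+\varepsilon^\circ$, with independent $\varepsilon^\circ\sim\mathcal N(0,I)$, has the same law in every scenario. Draw one such $Z$. Given $Z$, the signs are independent with means

$$
m_j=\tanh(b\langle\psi_j,Z\rangle).
$$

In scenario $l$, the $U_j$ are therefore conditionally independent with densities $(1+\kappa_lm_jx)/2$.

**Step 2: Propensity scores.** Generate $U_j^l$ from this density by the quantile transform, using the same uniform variable for all $l$ and independent ones for different $j$. For $|c|<1$, a quantile $x$ of the density $(1+cx)/2$ has derivative

$$
\frac{\partial x}{\partial c}=\frac{1-x^2}{2(1+cx)}\in[0,1].
$$

Thus

$$
|U_j^l-U_j^{l'}|\le|m_j|,\qquad \mathbb E[U_j^l\mid Z]=\kappa_lm_j/3. \tag{B.5}
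$$

Draw $\sigma^l$ from its conditional law given $(Z,U^l)$ in scenario $l$. Let $g^l$ and $\rho^l$ be the resulting functions in (B.3). By construction, $x^l=Z-bg^l$ is standard Gaussian and independent of $(\sigma^l,U^l)$.

**Step 3a: Binary treatments.** Write $t=t_l$, and let $\Phi$ be the standard normal distribution function. Let $F_i$ be the distribution function of $t(T_i-\rho_i^l)+\varepsilon_i$ when $T_i\sim\mathrm{Bernoulli}(\rho_i^l)$. Set

$$
e_i^l=F_i^{-1}(\Phi(x_i^l)),\qquad Y_i^l=bg_i^l+e_i^l,\qquad T_i^l=\mathbf 1\{W_i\le\pi_i^l\}.
$$

The $W_i$ are fresh independent uniform variables, shared by all scenarios, and

$$
\operatorname{logit}\pi_i^l=\operatorname{logit}\rho_i^l+te_i^l-t^2(1-2\rho_i^l)/2 .
$$

By Bayes' formula, $\pi_i^l$ is the conditional probability of treatment given $e_i^l$. Hence $(T^l,Y^l)$ has exactly the law of scenario $l$. Put $w_i=1+|Z_i|$.

**Step 3b: Continuous treatments.** Let the shared $W_i$ be standard Gaussian instead, and set

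$$
Y^l=bg^l+\sqrt{1+t^2}\,x^l,\qquad T^l=\rho^l+\frac{tx^l+W}{\sqrt{1+t^2}} .
$$

The covariances agree with (B.4), so the law is again exact. Put $w_i=1+|Z_i|+|W_i|$.

Let $\mathcal F$ be generated by all variables drawn so far, except that $W$ and the treatments are excluded in the binary setup. Finally, draw $\xi^l$ from the posterior for $\mathcal D^l=(X,T^l,Y^l)$, using fresh independent randomness for each $l$.

### B.3 Estimates for the Coupling

By (B.2), $|m_j|\lesssim\zeta(1+|G_j|)$ for independent standard Gaussians $G_j$. Also $|m_j|\le1$. Hence there is an event $\mathcal E\in\mathcal F$, with probability tending to one, on which

$$
\max_iw_i\lesssim\sqrt{\log n},\quad \sum_iw_i^4\lesssim n,\quad \sum_jm_j^2\lesssim k\zeta^2,\quad \max_j|m_j|\lesssim\zeta\Lambda' .
$$

We work on $\mathcal E$. First,

$$
|Y_i^l-Z_i|\lesssim\Delta^2w_i. \tag{B.6}
$$

This is immediate for continuous treatments. For binary treatments, put $x=x_i^l$ and $y=2t^2(1+|x|)$, and note that $t(1+|x|)\to0$ uniformly. The variable $T_i-\rho_i^l$ is centered and bounded by one, so Taylor's formula gives

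$$
|F_i(x\pm y)-\Phi(x\pm y)|\le t^2(1+|x|)\Phi'(x).
$$

On the other hand, $|\Phi(x\pm y)-\Phi(x)|\ge y\Phi'(x)/2$. Thus $F_i(x-y)\le\Phi(x)\le F_i(x+y)$, which proves (B.6). It follows also that $|\pi_i^l-\rho_i^l|\lesssim\Delta w_i$.

Now fix $l\ne l'$ and put $q=\rho^l-\rho^{l'}$ and $S=T^l-T^{l'}$. By (B.5),

$$
\|q\|_n\lesssim a\zeta,\qquad \|q\|_\infty\lesssim a\zeta\Lambda'\le a. \tag{B.7}
$$

Given $\mathcal F$, the $S_i$ are independent, with means $q_i+O(\Delta w_i)$ and variances at most one.

We also need their law given $\mathcal G=\sigma(\mathcal F,T^l,\xi^l)$. Define

$$
S_i^\circ=(q_i)_+z_i^+-(-q_i)_+z_i^- ,
$$

where $z^+=T^l/\rho^l$ and $z^-=(1-T^l)/(1-\rho^l)$ for binary treatments, and $z^\pm=1$ for continuous treatments. In both cases $0\le z_i^\pm\le4$. Given $\mathcal G$, the $S_i$ are independent and

$$
\mathbb E[S_i\mid\mathcal G]=S_i^\circ+O(\Delta w_i),\qquad \mathbb E[|S_i|\mid\mathcal G]+\operatorname{Var}(S_i\mid\mathcal G)\lesssim|q_i|+\Delta w_i. \tag{B.8}
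$$

For continuous treatments, this holds because $S_i=q_i+O(\Delta w_i)$ is $\mathcal F$-measurable. For binary treatments, $\xi^l$ carries no information about $W$ beyond $(\mathcal F,T^l)$. The $W_i$ are therefore conditionally independent and uniform on $[0,\pi_i^l]$ or $(\pi_i^l,1]$. So $S_i$ takes values in $\{0,1\}$ or in $\{0,-1\}$, with mean

$$
T_i^l\,\frac{(\pi_i^l-\pi_i^{l'})_+}{\pi_i^l}-(1-T_i^l)\,\frac{(\pi_i^{l'}-\pi_i^l)_+}{1-\pi_i^l}.
$$

Replacing each $\pi$ by the corresponding $\rho$ changes this by $O(\Delta w_i)$, which proves (B.8).

### B.4 The Likelihood Difference

Write $\theta=\tau+u$, where $\tau=n^{-1}\sum_i\theta(X_i)$, and define

$$
G=\{\|f\|_n\le2r,\ |\tau|\le2r,\ \|u\|_n\le\delta,\ K^{-1}\le s\le K\},\qquad A=\frac{ab}3\sum_jn_j\asymp nab .
$$

By (B.1), $\sqrt n=o(n\Delta)$ and $n\Delta=o(A)$.

**Lemma B.1.** *For $l\ne l'$, on the event $\{\xi^l\in G\}$,*

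$$
\ell_{\mathcal D^l}(\xi^l)-\ell_{\mathcal D^{l'}}(\xi^l)=(\kappa_l-\kappa_{l'})A\,s^l\tau^l+o_P(1)\,A\,(|\tau^l|+\Delta).
$$

*Proof.* We drop the superscript on the draw and work on $\mathcal E\cap\{\xi\in G\}$, which belongs to $\mathcal G$. Since $\delta\sqrt{\log n}=o(r)$, both $\|\theta T^l+f\|_n$ and $\|\theta T^{l'}+f\|_n$ are $O(r)$.

By (B.6), replacing $Y^l$ and $Y^{l'}$ by $Z$ changes the log-likelihoods by $O(n\Delta^2)=o(A\Delta)$. After this replacement, their difference is

$$
s\langle S,\theta(Z-h)\rangle=s\big\{\tau\langle S,Z\rangle-\tau\langle S,h\rangle-\langle S,uh\rangle+\langle S,uZ\rangle\big\},
$$

where $h=f+\theta(T^l+T^{l'})/2$. In the binary setup we take $h=f+\theta/2$ instead, which agrees with this wherever $S_i\ne0$. In both setups $h$ is $\mathcal G$-measurable and $\|h\|_n\lesssim r$. We treat the four terms in turn.

*First term.* Conditioning on $\mathcal F$ gives

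$$
\langle S,Z\rangle=\langle q,Z\rangle+O(n\Delta)+O_P(\sqrt n),\qquad \langle q,Z\rangle=a\sum_j(U_j^l-U_j^{l'})\langle\psi_j,Z\rangle .
$$

The last summands are independent. We have $\mathbb E[m_j\langle\psi_j,Z\rangle]=\mathbb E[\sigma_j\langle\psi_j,Z\rangle]=bn_j$. By (B.5), the sum therefore has mean $(\kappa_l-\kappa_{l'})A$. Its $j$-th term is bounded in absolute value by $ab\langle\psi_j,Z\rangle^2$, so its variance is $O(a^2b^2n^2/k)=o(A^2)$. Thus

$$
\langle S,Z\rangle=(\kappa_l-\kappa_{l'})A+o_P(A).
$$

*Second term.* By (B.7), (B.8), and the Cauchy–Schwarz inequality,

$$
\mathbb E\big[|\langle S,h\rangle|\mid\mathcal G\big]\lesssim nr(a\zeta+\Delta)=o(A).
$$

*Third term.* In the same way,

$$
\mathbb E\big[|\langle S,uh\rangle|\mid\mathcal G\big]\lesssim n\delta r\big(a\zeta\Lambda'+\Delta\sqrt{\log n}\big)\lesssim A\delta\Lambda'=o(A\Delta).
$$

*Fourth term.* Its variance given $\mathcal G$ is at most a constant times

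$$
n\delta^2(\log n)\big(a+\Delta\sqrt{\log n}\big)\lesssim n\delta^2 .
$$

Its conditional mean differs from $\langle S^\circ,uZ\rangle$ by $O(\Delta\sum_i|u_i|w_i^2)=O(n\Delta\delta)$. Let $\varepsilon^l$ be the outcome noise in scenario $l$. Equations (B.4) and (B.6) give $\|Z-\varepsilon^l\|_\infty\lesssim b$, so replacing $Z$ by $\varepsilon^l$ costs $O(nab\delta)$. Therefore

$$
\langle S,uZ\rangle=\langle S^\circ,u\varepsilon^l\rangle+o_P(A\Delta).
$$

Since the bumps are nonnegative and have disjoint supports,

$$
S^\circ=\sum_j\psi_j(c_j^+z^+-c_j^-z^-)\qquad\text{with }0\le c_j^\pm\lesssim a\zeta\Lambda' .
$$

Let $\mathcal V\subset[-1,1]^n$ consist of the at most $4^k$ vectors $\frac18\sum_j\psi_j(\pm z^+\pm z^-)$, with signs chosen separately for each $j$. Then

$$
|\langle S^\circ,u\varepsilon^l\rangle|\lesssim a\zeta\Lambda'\max_{v\in\mathcal V}|\langle uv,\varepsilon^l\rangle| .
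$$

To bound the maximum, condition only on $(\sigma^l,U^l,T^l)$. This fixes $\mathcal V$ and leaves $\varepsilon^l$ standard Gaussian. With probability tending to one, $\|T^l\|_n\lesssim1$ and $\|T^l\|_\infty\lesssim\sqrt{\log n}$. Lemma A.2 then applies to $G$ with $Q=O(nr^2)=o(k)$ and $\log N=o(k)$. For $x=3\sqrt k$, its bound tends to zero because $\log2<9/8$.

Outside an event of vanishing probability, we conclude that

$$
|\langle S^\circ,u\varepsilon^l\rangle|\lesssim a\zeta\Lambda'\sqrt{kn}\,\delta=nab\,\Lambda'\delta=o(A\Delta).
$$

Combining the four terms proves the lemma. ∎

## Appendix C. Proofs of Theorems 1 and 2

For a truth $p$, let $\tau_p$ be the sample mean of $\theta-\theta_0$. Define

$$
\begin{gathered}
C_p=\{\|f-f_0\|_n\le r,\ |\tau_p|\le r,\ \|\theta-\theta_0-\tau_p\|_n\le\delta,\ K^{-1}\le s\le K\},\\
C_p^-=C_p\cap\{\tau_p\le\delta\},\qquad C_p^+=C_p\cap\{\tau_p\ge-\delta\},\\
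\Gamma_n(p)=\mathbb E_p\min\{\Pi(C_p^-\mid\mathcal D_n),\ \Pi(C_p^+\mid\mathcal D_n)\}.
\end{gathered}
$$

**Step 1: Different scenarios are incompatible.** Let $p^l$ be the random truth in scenario $l$. Fix $l<l'$ and consider the event

$$
E_{l,l'}=\{\xi^l\in C^-_{p^l},\ \xi^{l'}\in C^+_{p^{l'}}\}.
$$

On this event both draws belong to $G$, because $b+\Delta=o(r)$. Since $\delta\le\Delta$,

$$
\tau^l\le\tfrac98t_l,\qquad \tau^{l'}\ge\tfrac78t_{l'}\ge7K^2t_l .
$$

If $\tau^l\ge0$, then $s^l\tau^l\le\tau^{l'}/(2K)$. If $\tau^l<0$, then $-s^l\tau^l\ge|\tau^l|/K$. In either case,

$$
s^{l'}\tau^{l'}-s^l\tau^l\ge\frac{|\tau^l|+|\tau^{l'}|+\Delta}{6K}.
$$

Apply Lemma B.1 to both draws, and recall that $\kappa_l-\kappa_{l'}\ge1/L$. With $J=\ell_{\mathcal D^l}-\ell_{\mathcal D^{l'}}$, we obtain

$$
J(\xi^l)-J(\xi^{l'})\le-\frac{A\Delta}{12KL}
$$

on $E_{l,l'}$, outside an event of vanishing probability. Since $A\Delta\to\infty$, Lemma A.1, applied conditionally on the datasets, gives $\mathbb P(E_{l,l'})\to0$.

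**Step 2: Failure near every smooth interior truth.** Put

$$
y_l=\min\{\Pi(C^-_{p^l}\mid\mathcal D^l),\ \Pi(C^+_{p^l}\mid\mathcal D^l)\}\in[0,1].
$$

The draws are independent given the truths and datasets, so $\mathbb E\,y_ly_{l'}\le\mathbb P(E_{l,l'})\to0$. Hence

$$
\Big(\sum_l\mathbb Ey_l\Big)^2\le\mathbb E\Big(\sum_ly_l\Big)^2\le\sum_l\mathbb Ey_l+o(1),
$$

and thus $\sum_l\mathbb Ey_l\le1+o(1)$.

Now integrate over the features. The law of $p^l$ does not depend on them, so $\sum_l\mathbb E\,\Gamma_n(p^l)\le1+o(1)$. Consequently there are deterministic truths $p_n\in\mathcal P$ with

$$
p_n\to p_*,\qquad \limsup_n\Gamma_n(p_n)\le1/L. \tag{C.1}
$$

If $p_*\in\mathcal P_c$, then $p_n\in\mathcal P_c$. As $L$ is arbitrary, the infimum of $\Gamma_n$ over either class tends to zero.

**Step 3: Generic truths.** Smooth interior truths are dense in $\mathcal P$ and in $\mathcal P_c$. To see this, replace each component $v$ by $x\mapsto\mathbb E\,v((1-c)x+cO)$, where $O$ has a smooth density with compact support in $(0,1)^d$. This produces smooth functions, preserves constants and range bounds, and does not increase the Hölder norms. It converges uniformly as $c\downarrow0$. A small further shrinkage toward $(1/2,0,0)$ makes all inequalities strict.

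For fixed $n$, $\Gamma_n$ is upper semicontinuous. Indeed, the law of $\mathcal D_n$ is continuous in $p$ in total variation. The conditions defining $C_p^\pm$ are closed in $p$, so the reverse Fatou lemma applies to the posterior masses and then to the expectation.

It follows that, for each integer $L$, the set

$$
\mathcal O_L=\bigcup_{n\ge L}\{p:\Gamma_n(p)<2/L\}
$$

is open. By (C.1) it is dense. On $\bigcap_L\mathcal O_L$ we have $\liminf_n\Gamma_n(p)=0$. The same argument applies within $\mathcal P_c$.

**Step 4: Theorem 1.** If $\|\theta-\theta_0\|_n\le\delta$, then $|\tau_p|\le\delta\le r$ and $\|\theta-\theta_0-\tau_p\|_n\le\delta$. The event in Theorem 1 is therefore contained in $C_p^-\cap C_p^+$. Its expected posterior mass is at most $\Gamma_n(p)$, and Steps 2 and 3 complete the proof. ∎

**Step 5: Theorem 2.** Take $\delta=0$. If $\theta_0\in I_n$, then both $\Pi(\theta\le\theta_0\mid\mathcal D_n)$ and $\Pi(\theta\ge\theta_0\mid\mathcal D_n)$ are at least $\eta$. Hence

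$$
\eta\,\mathbb P_p(\theta_0\in I_n)\le\Gamma_n(p)+\mathbb E_p\Pi(C_p^c\mid\mathcal D_n).
$$

The last term tends to zero by assumption, and Step 3 completes the proof. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 4

We return to the notation of Section 3.3. All bounds are uniform over the truth.

**Step 1: The design.** With probability tending to one,

$$
\|v_1T+v_2\|_n^2\asymp\int(v_1^2+v_2^2)\,dx\qquad\text{for all }v_1,v_2\in V. \tag{D.1}
$$

To prove this, use an $L^2$-orthonormal polynomial basis on each cube. Its elements are bounded by $C\sqrt k$. The Gram matrix of the left side has $k$ diagonal blocks of fixed size. By (F) and $3/16\le\operatorname{Var}(T\mid X)\le1$, the expected blocks have eigenvalues bounded away from zero and infinity.

Each entry is an average of independent variables whose $j$-th absolute moments are at most $j!\,C^jk^{j-1}$. Bernstein's inequality bounds the probability of any fixed deviation by $2e^{-cn/k}$. Since $n/k\ge\log^2n$, a union bound proves (D.1).

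We work on this event. There the empirical and $L^2$ norms are equivalent on $V$, and $\|T\|_n\lesssim1$. All eigenvalues of $H$ are of order $n$. Moreover,

$$
\sum_j\phi_j(X_i)^2=\sup_{0\ne v\in\Theta}\frac{v(X_i)^2}{\|v\|_n^2}\lesssim k_\theta. \tag{D.2}
$$

**Step 2: Reduction to a noiseless fit.** Let $\mu_0=\theta_0T+f_0$. Let $(\theta^\circ,f^\circ)\in\Theta\times F$ be its least squares fit, with coefficient vector $c^\circ$. By (D.1), $|c^\circ|\lesssim1$.

Given $(X,T)$, and averaging over the outcomes, (2) shows that a posterior draw of the coefficients is Gaussian. Its mean is $c^\circ-(H+I)^{-1}c^\circ$, and its covariance is at most $2(H+I)^{-1}$. Therefore

$$
\|\theta-\theta^\circ\|_n=O_P\big(\sqrt{\dim\Theta/n}\big)=O_P(\delta_n^*),\qquad \|f-f^\circ\|_n=O_P\big(\sqrt{\dim F/n}\big)=O_P(\bar r_n).
$$

Taylor approximation provides $\theta_1\in\Theta$ and $f_1\in V(k_f,D)\subset F$ with uniform errors $O(\delta_n^*)$ and $O(r_n^*)$. Orthogonal projection is a contraction, so

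$$
\|(\theta^\circ-\theta_1)T+f^\circ-f_1\|_n\le\|(\theta_0-\theta_1)T+f_0-f_1\|_n\lesssim r_n^* .
$$

By (D.1), $\|f^\circ-f_0\|_n\lesssim r_n^*$. This proves the claim for $f$.

**Step 3: The confounding bias.** Put $v=\theta^\circ-\theta_1$ and $e=(I-P)f_0$, so that $\|e\|_n\lesssim k^{-\beta/d}$. Under either prior, $P(Tv)\in F\subset V$. The least squares residual is thus orthogonal to $(I-P)(Tv)$, which gives

$$
|(I-P)(Tv)|^2=\langle(I-P)(Tv),(\theta_0-\theta_1)T\rangle+\langle Tv,e\rangle .
$$

By (D.1), the left side is at least $cn\|v\|_n^2$, and the first term on the right is $O(n\|v\|_n\delta_n^*)$.

Choose $\rho_1\in V(k,D)$ with $\|\rho_0-\rho_1\|_\infty\lesssim k^{-\alpha/d}$. Since $\rho_1v\in V$ is orthogonal to $e$,

$$
\langle Tv,e\rangle=\langle(\rho_0-\rho_1)v,e\rangle+\langle v,(T-\rho_0)e\rangle .
$$

The first term is $O(n\|v\|_nk^{-(\alpha+\beta)/d})$. The absolute value of the second is at most

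$$
\|v\|_n\Big(\sum_j\langle\phi_j,(T-\rho_0)e\rangle^2\Big)^{1/2}.
$$

The vectors $e$ and $\phi_j$ depend only on the features. Given features satisfying (D.2), the sum has expectation $O(nk_\theta k^{-2\beta/d})$. Hence

$$
\|v\|_n\lesssim\delta_n^*+B_n+O_P\big(k^{-\beta/d}\sqrt{k_\theta/n}\big). \tag{D.3}
$$

Together with Step 2, this proves the claim for $\theta$.

**Step 4: Constant effects.** When $\Theta$ consists of the constants, take $\phi_1=1$ and $\theta_1=\theta_0$, and replace $k_\theta$ by one. The term $\delta_n^*$ in (D.3) vanishes, so

$$
|\theta^\circ-\theta_0|\lesssim B_n+o_P(n^{-1/2}).
$$

With Step 2, this gives the contraction claim.

The posterior of $\theta$ is Gaussian with variance $v_n=[(H+I)^{-1}]_{11}\asymp1/n$. Given $(X,T)$, its center is Gaussian with mean $\theta^\circ+O(1/n)$ and variance

$$
v_n-[(H+I)^{-2}]_{11}=v_n\big(1+O(1/n)\big).
$$

If $\sqrt nB_n\to0$, the bias is $o_P(\sqrt{v_n})$. The coverage of $I_n$ therefore tends to $1-2\eta$. This proves Theorem 3. ∎

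**Proof of Corollary 4.** Prior I with $r_n=n^{-u_f}$ attains (1) by Theorem 3.

If the second term in (1) is the smaller one, it is less than $1/2$. Then (R) holds for $r_n=n^{-u_f}\log n$, and Theorem 1 excludes every larger $u_\theta$.

Exponents above $\gamma/(2\gamma+d)$ are excluded by the classical regression lower bound, because a posterior draw is a randomized estimator. Specifically, take $f_0=0$, $\rho_0=1/2$, and $\theta_0=ck^{-\gamma/d}\sum_j\sigma_j\psi_j$, with $k\asymp n^{d/(2\gamma+d)}$ and small $c>0$. Given features satisfying (B.2), flipping one sign changes the data law by a bounded Kullback–Leibler divergence. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), every estimator then misclassifies a fixed positive fraction of uniformly drawn signs in expectation. By (B.2), its $\|\cdot\|_n$-error is at least a constant times $\delta_n^*$ with probability bounded away from zero. ∎
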